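\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathcal R}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathcal E}
\newcommand{\N}{\mathcal N}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Source-Independent Pseudo-time Steps Attain the Worst-Case POD Error up to a Constant for Dissipative Operator Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
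Pseudo-time Proper Orthogonal Decomposition (POD) reduces a stationary equation $\A u=f$ by compressing the trajectory of $\hat u_t+\A\hat u=f$. The best basis depends on the source $f$, which is unknown in an inverse problem. We show that a few pseudo-time steps, chosen without knowledge of the source, are nearly as accurate in the worst case. Let $-\A$ generate an exponentially stable contraction semigroup on a complex Hilbert space, and measure the error in $\hat u_t$ by its squared $L^2(0,\infty)$ norm. If every source in a Hilbert ball has an $n$-mode POD with error at most $\rho$, then a single sequence of fewer than $4n$ implicit steps with complex shifts reproduces all these trajectories with error at most $8\rho$. Neither normality nor compactness is required. With $2n$ steps the error is at most $4(n+1)\rho$, and this doubling is asymptotically sharp. For Gaussian sources, shifts taken from one sampled trajectory are near-optimal in expectation. As a consequence, we determine which of these operators POD can reduce: the worst-case error over the unit ball tends to zero if and only if $\|(\A+i\omega)^{-1}\|\to0$ as $|\omega|\to\infty$, and it is $O(n^{-\alpha})$ if and only if this function of $\omega$ lies in weak $L^{1+1/\alpha}$.
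\end{abstract}

\section{Introduction}

Proper Orthogonal Decomposition (POD) extracts from a trajectory the subspace of a given dimension with the least mean-square error \cite{Sirovich,KV}. A stationary equation $u=\R f$ has no trajectory. Wei, Xiong, Zhang and Zhang \cite{WXZZ} supply one by setting $\A=\R^{-1}$ and solving
\begin{equation}\label{flow}
 \hat u_t+\A\hat u=f,\qquad \hat u(0)=0 .
\end{equation}
In an inverse problem the source is unknown. Following \cite{ZZ}, they therefore drive \eqref{flow} by the measurement $m$, and they collect states and difference quotients on a uniform grid of several hundred steps. Their analysis concerns compact positive self-adjoint $\R$, exact data, and sources made of $L$ eigenfunctions. It compares the two trajectories at the price of a factor $\mu_L^2$, where $\mu_L$ is the $L$th eigenvalue of $\A$.

Two questions underlie this framework. Can a snapshot procedure that is fixed before the source is known compete with the POD of the true trajectory, and how many steps does it need? And for which operators is that trajectory compressible at all?

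Earlier work gives sufficient conditions. The POD eigenvalues of $\hat u_t$ are those of the solution of a Lyapunov equation. They are bounded above by norms of rational functions of $\A$, which arise from the alternating direction implicit (ADI) iteration \cite{Penzl,GK,BT,CKS}. Baker, Embree and Sabino \cite{BES} showed that the resulting estimates can be qualitatively wrong for nonnormal matrices. Lower bounds, known as the Kolmogorov barrier, are available for particular transport and wave problems \cite{GU,HPU}.

The obstacle to a general converse is an exchange of quantifiers. POD may treat each source differently, whereas a time-stepping scheme has to serve them all. The analogous exchange for GMRES is valid for normal matrices \cite{GG,Joubert}, but at equal degree it fails by an arbitrarily large factor for nonnormal ones \cite{FJKM,Toh}. Kaplansky's theorem on locally algebraic operators \cite{Kaplansky} performs such an exchange when the error is exactly zero, and M\"uller \cite{Muller} obtained an asymptotic version.

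In this paper, we perform the exchange with absolute constants for every $\A$ such that $e^{-t\A}$ is an exponentially stable contraction semigroup on a complex Hilbert space. Errors refer to the squared $L^2(0,\infty)$ norm of $\hat u_t$, and one step is one solve with $\A+z$ for a complex shift $z$. The results are the following.
\begin{enumerate}
\item For any Hilbert ball of sources, $4n-2$ source-independent steps attain the worst-case error of $n$-mode POD within a factor $8$. For the ball of an arbitrary norm the factor is $192n$ (Theorem~\ref{main}). With exact data, the snapshots can be generated from the measurement (Corollary~\ref{data}).
\item For Gaussian sources, the shifts obtained from one sample, each used twice, are near-optimal in expectation for an independent sample (Theorem~\ref{gauss}).
\item The number of POD modes needed for the unit ball is bounded above and below in terms of the level sets of $\omega\mapsto\|(\A+i\omega)^{-1}\|$. This gives necessary and sufficient conditions for uniform convergence and for each algebraic rate (Theorem~\ref{resolvent}).
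\end{enumerate}

The scheme is the ADI iteration, and its error identity is known; see \cite{ORW,WP}. The existence of good shifts for one given source is a case of the Adamyan--Arov--Krein theorem \cite{AAK} in the form due to Treil and Volberg \cite{TV}. Our contribution is the passage from one source to all sources. The complex Hessian of a log-determinant bounds the error of the doubled shifts on any other source, and this Hessian is small both at a maximizer and on Gaussian average. The argument is a quantitative counterpart of the maximal-rank argument for spaces of low-rank matrices \cite{Flanders,FR}, with rank replaced by a volume in the spirit of \cite{GT}.

Section~\ref{frame} develops the scheme and proves the three theorems. Section~\ref{appl} applies them to elliptic problems and to integral equations of the first kind. Section~\ref{sharp} shows that the doubling of the steps, the factor $n$ for general norms, and the contraction hypothesis cannot be removed. Section~\ref{concl} discusses extensions.

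\section{Dissipative Operator Equation}\label{frame}

Let $X\ne\{0\}$ be a separable complex Hilbert space with norm $\|\cdot\|$. The following assumption is in force throughout this section.

\begin{assumption}\label{ass}
The operator $-\A$ generates a strongly continuous semigroup $S(t)$ on $X$ with $\|S(t)\|\le\min\{1,Me^{-\gamma t}\}$ for some $M,\gamma>0$.
\end{assumption}

Then $\R=\A^{-1}$ is bounded. With $u=\R f$, the solution of \eqref{flow} satisfies $\hat u(t)=u-S(t)u$ and $\hat u_t(t)=S(t)f$. Define the snapshot operator and its two correlation operators by
\[
 \Gamma_f:L^2(0,\infty)\to X,\quad \Gamma_fh=\int_0^\infty h(t)S(t)f\,dt,\qquad
 K_f=\Gamma_f^*\Gamma_f,\quad G_f=\Gamma_f\Gamma_f^* .
\]
The operator $\Gamma_f$ is Hilbert--Schmidt and depends linearly on $f$. Let $\lambda_1(f)\ge\lambda_2(f)\ge\dots\ge0$ be the eigenvalues of $K_f$. The POD error with $n\ge0$ modes is
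\begin{equation}\label{pod}
 \rho_n(f)=\sum_{j>n}\lambda_j(f)=\min_{\dim V\le n}\int_0^\infty\dist(\hat u_t(t),V)^2\,dt .
\end{equation}
The derivative controls the states, since
\begin{equation}\label{states}
 \dist(\hat u(t),V)^2\le t\int_0^t\dist(\hat u_t(s),V)^2\,ds .
\end{equation}

A \emph{source class} is a complex linear subspace $Y\subset X$ with any norm $\|\cdot\|_Y$. It need not be invariant under $\A$. We call it \emph{Hilbertian} if its norm comes from an inner product. We write
\[
 \rho_n(Y)=\sup_{\|f\|_Y\le1}\rho_n(f),\qquad \tau=\rho_0(X)<\infty .
\]
In $\rho_n(Y)$, every source is allowed its own optimal basis.

\subsection{Discrete Pseudo-Time Scheme}

Given shifts $z_1,\dots,z_r$ with $\Re z_j>0$, set $\hat u_0=0$ and
\begin{equation}\label{scheme}
 (\A+z_j)(\hat u_j-\hat u_{j-1})=\frac{2\Re z_j}{\bar z_j}\,(f-\A\hat u_{j-1}),\qquad j=1,\dots,r .
\end{equation}
For real $z_j$ this is a Crank--Nicolson step of length $2/z_j$ for \eqref{flow}. Put
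\[
 c_z(s)=\frac{s-\bar z}{s+z},\qquad b_j=c_{z_1}\cdots c_{z_j},\qquad b=b_r .
\]
Let $\B_r$ consist of all such Blaschke products with at most $r$ factors, multiplied by arbitrary unimodular constants. Let $M_b$ be the operator on $L^2(0,\infty)$ that multiplies the Laplace transform by $b$. It is an isometry, because $|b|=1$ on the imaginary axis.

Let $e_j$ have Laplace transform $\sqrt{2\Re z_j}\,b_{j-1}(s)/(s+z_j)$, and let $v_j(f)=\Gamma_fe_j$. The error of the scheme is
\begin{equation}\label{err}
 \E(b,f)=\int_0^\infty\Big\|\hat u_t(t)-\sum_{j=1}^r\overline{e_j(t)}\,v_j(f)\Big\|^2dt .
\end{equation}
By \eqref{pod}, we have $\E(b,f)\ge\rho_r(f)$. The next lemma collects the standard properties of the scheme.

\begin{lemma}\label{basic}
The functions $e_j$ are orthonormal, and $\Pi_b=I-M_bM_b^*$ is the orthogonal projection onto their span. The vector $v_j(f)$ equals $\hat u_j-\hat u_{j-1}$ times a nonzero number that depends only on the shifts. Moreover, $\|b(\A)\|\le1$ and
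\begin{gather}
 \Gamma_fM_b=b(\A)\Gamma_f=\Gamma_{b(\A)f},\label{commute}\\
 \E(b,f)=\|\Gamma_f(I-\Pi_b)\|_{\HS}^2=\|\Gamma_fM_b\|_{\HS}^2,\qquad
 \|u-\hat u_r\|^2\le4\tau\,\E(b,f).\label{identity}
\end{gather}
The set $\B_r$ is compact under locally uniform convergence, and $b\mapsto\Gamma_fM_b$ is continuous on it in the Hilbert--Schmidt norm.
\end{lemma}

\begin{proof}
For $v\in D(\A)$,
\[
 \|(\A+z)v\|^2-\|(\A-\bar z)v\|^2=4\Re z\,\Re(\A v,v)\ge0,
\]
so $\|c_z(\A)\|\le1$. We have $M_{c_z}h=h-2\Re z\,(e^{-z\cdot}*h)$, and the semigroup law gives $\Gamma_f(e^{-z\cdot}*h)=(\A+z)^{-1}\Gamma_fh$. This proves \eqref{commute}.

The range of $M_{c_z}$ is the orthogonal complement of $e^{-zt}$. Hence $e_j$ is a unit vector spanning $\operatorname{Ran}M_{b_{j-1}}\ominus\operatorname{Ran}M_{b_j}$. This identifies $\Pi_b$. The function inside the norm in \eqref{err} is the kernel of $\Gamma_f(I-\Pi_b)$, which gives the formula for $\E$.

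Next, $v_j(f)=\sqrt{2\Re z_j}\,(\A+z_j)^{-1}b_{j-1}(\A)f$, while \eqref{scheme} gives
\[
 f-\A\hat u_j=-(z_j/\bar z_j)\,c_{z_j}(\A)(f-\A\hat u_{j-1}).
\]
The assertion on $v_j(f)$ follows. For $w=u-\hat u_r$, the vector $\A w$ is a unimodular multiple of $b(\A)f$. Thus
\[
 \|w\|^2=2\Re\int_0^\infty(S(t)\A w,S(t)w)\,dt\le2\sqrt{\tau\,\E(b,f)}\,\|w\| .
\]

Finally, map the half-plane onto the disc. A Blaschke factor whose zero converges to a boundary point converges to a unimodular constant, so $\B_r$ is compact. Since $M_b^*e^{-zt}=\overline{b(\bar z)}e^{-zt}$ and these exponentials span a dense subspace, $b\mapsto M_b^*$ is strongly continuous. Therefore $b\mapsto M_b^*\Gamma_f^*$ is continuous in the Hilbert--Schmidt norm.
\end{proof}

\subsection{Construction of the Shifts}

The shifts will be taken from the trajectory of one training source $g$. The following lemma is a special case of the theorem of Treil and Volberg \cite{TV}. We recall their argument.

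\begin{lemma}\label{aak}
For every $g\in X$ and $r\ge0$ there is $b\in\B_r$ with $\|\Gamma_gM_b\|^2\le\lambda_{r+1}(g)$, where the norm is the operator norm.
\end{lemma}

\begin{proof}
Take $\lambda>\lambda_{r+1}(g)$ outside the spectrum of $K_g$. Put $U=M_{c_1}$ and $q(h)=\lambda\|h\|^2-\|\Gamma_gh\|^2$. By Lemma~\ref{basic}, $q(Uh)\ge q(h)$. The spectral theorem gives $L^2=H_+\oplus H_-$ with $\dim H_-\le r$ and $q(h)=|h_+|^2-|h_-|^2$ in an equivalent Hilbert norm. A subspace satisfies $q\ge0$ exactly when it lies in the graph of a contraction $C:H_+\to H_-$.

For each contraction $C$, the contractions $C'$ whose graph contains $U(\operatorname{graph}C)$ therefore form a nonempty convex set. In block notation the condition reads
\[
 C'(U_{++}+U_{+-}C)=U_{-+}+U_{--}C .
\]
The contractions form a compact convex set in the weak operator topology, and this relation is closed because $\dim H_-<\infty$. The Fan--Glicksberg fixed point theorem yields a $U$-invariant graph. It has codimension at most $r$, so by Beurling's theorem it equals $\operatorname{Ran}M_b$ for some $b\in\B_r$. Hence $\|\Gamma_gM_b\|^2\le\lambda$. Let $\lambda\downarrow\lambda_{r+1}(g)$ and use compactness.
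\end{proof}

\begin{remark}\label{zeros}
If $\lambda=\lambda_{r+1}(g)$ is positive and simple, with eigenfunction $\xi$, then the zeros of $b$ are the zeros of the Laplace transform of $\xi$ in $\Re s>0$. Thus the first discarded temporal POD mode determines the shifts. Indeed, $q\ge0$ on $\operatorname{Ran}M_b+\mathbb C\xi$ and $q$ has $r$ negative directions, so $\xi\in\operatorname{Ran}M_b$. A further zero would give $\xi=M_{c_z}\xi'$ with $\xi'\in\operatorname{Ran}M_b$, and then $0\le q(\xi')\le q(\xi)=0$. The nonnegative form $q(M_{c_z}\cdot)-q(\cdot)$ would vanish at $\xi'$, so that $q(\xi',h)=q(\xi,M_{c_z}h)=0$ for all $h$. Then $\xi'$ would be a multiple of $\xi$, but $M_{c_z}$ has no eigenvector.
\end{remark}

We now estimate the effect of these shifts on a different source. For $\eta>0$ define
\begin{gather*}
 \Phi(g)=\log\det(I+K_g/\eta),\qquad \N(g)=\sum_j\frac{\lambda_j(g)}{\eta+\lambda_j(g)},\\
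 L_g(f)=\big\|(I+G_g/\eta)^{-1/2}\,\Gamma_f\,(I+K_g/\eta)^{-1/2}\big\|_{\HS}^2 .
\end{gather*}

\begin{lemma}\label{transfer}
For all $f,g\in X$,
\begin{equation}\label{levi}
 \partial_\zeta\partial_{\bar\zeta}\,\Phi(g+\zeta f)\big|_{\zeta=0}=L_g(f)/\eta .
\end{equation}
If a finite Blaschke product $b$ satisfies $\|\Gamma_gM_b\|^2\le\eta$, then
\begin{equation}\label{double}
 \E(b^2,f)\le4L_g(f)\qquad\text{for all }f\in X .
\end{equation}
\end{lemma}

\begin{proof}
Write $\Gamma=\Gamma_g+\zeta\Gamma_f$ and $K=\Gamma^*\Gamma$. Differentiating the Fredholm determinant gives
\begin{align}
 \partial_\zeta\Phi&=\tr\big[(\eta+K)^{-1}\Gamma^*\Gamma_f\big],\label{grad}\\
 \partial_{\bar\zeta}\partial_\zeta\Phi&=\tr\big[(\eta+K)^{-1}\Gamma_f^*\big(I-\Gamma(\eta+K)^{-1}\Gamma^*\big)\Gamma_f\big].\notag
\end{align}
Since $I-\Gamma(\eta+K)^{-1}\Gamma^*=(I+\Gamma\Gamma^*/\eta)^{-1}$, we obtain \eqref{levi}.

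By \eqref{commute}, the hypothesis on $b$ also says that $\|b(\A)\Gamma_g\|^2\le\eta$. Consequently,
\begin{align*}
 \|(I+K_g/\eta)^{1/2}M_b\|^2&\le\|M_b\|^2+\|\Gamma_gM_b\|^2/\eta\le2,\\
 \|b(\A)(I+G_g/\eta)^{1/2}\|^2&\le\|b(\A)\|^2+\|b(\A)\Gamma_g\|^2/\eta\le2 .
\end{align*}
We let one copy of $b$ act in space and the other in time:
\[
 \E(b^2,f)=\|b(\A)\Gamma_fM_b\|_{\HS}^2\le2\cdot L_g(f)\cdot2 .\qedhere
\]
\end{proof}

\subsection{Worst-Case Optimality of the Scheme}

It remains to find a training source at which the Hessian \eqref{levi} is small in every direction. This gives our main result.

\begin{theorem}\label{main}
Let Assumption~\ref{ass} hold, let $n,k\ge1$, and let $Y$ be a source class with $\rho_n(Y)<\infty$. There is $\beta\in\B_{2(n+k-1)}$, independent of $f$, such that
\begin{equation}\label{mainbound}
 \E(\beta,f)\le C\rho_n(Y)\|f\|_Y^2\qquad\text{for all }f\in Y,
\end{equation}
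where
\[
 C=\begin{cases}4(1+n/k)&\text{if $Y$ is Hilbertian},\\[1mm]48(n+k)^2/k&\text{for an arbitrary norm}.\end{cases}
\]
In particular, for Hilbertian $Y$ one has $C=8$ with at most $4n-2$ steps, and $C=4(n+1)$ with at most $2n$ steps.
\end{theorem}

\begin{proof}
For $f\in Y$ and $\rho>\rho_n(Y)$, the set of $\beta$ with $\E(\beta,f)\le C\rho\|f\|_Y^2$ is closed in the compact set $\B_{2(n+k-1)}$. By the finite intersection property, it suffices to treat finite-dimensional $Y$, with a number $\rho>\rho_n(Y)$ in place of $\rho_n(Y)$.

Set $\eta=\rho/k$ and $\ell=n+k$. For $\|x\|_Y\le1$ we have
\begin{equation}\label{eff}
 \lambda_\ell(x)\le\rho/k=\eta,\qquad \N(x)\le n+\rho/\eta=\ell .
\end{equation}
Since $\log\frac{\eta+a^2\lambda}{\eta+\lambda}\le(a^2-1)\frac{\lambda}{\eta+\lambda}$, it follows that
\begin{equation}\label{growth}
 \Phi(ax)\le\Phi(x)+\ell(a^2-1)\qquad(\|x\|_Y\le1,\ a\ge1).
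\end{equation}
We shall find $g$ with $\|g\|_Y\le1$ and $4L_g(f)\le C\rho\|f\|_Y^2$ on $Y$. Lemma~\ref{aak} and \eqref{eff} then give $b\in\B_{\ell-1}$ with $\|\Gamma_gM_b\|^2\le\eta$. By \eqref{double}, $\beta=b^2$ has the required property.

First, suppose that $Y$ is Hilbertian. Let $\Psi(x)=\Phi(x)-\ell\|x\|_Y^2$. By \eqref{growth}, $\Psi(ax)\le\Psi(x)$ whenever $\|x\|_Y=1$ and $a\ge1$. Thus $\Psi$ attains its maximum over all of $Y$ at a point $g$ of the closed unit ball. The Laplacian of $\zeta\mapsto\Psi(g+\zeta f)$ is nonpositive at $0$. Since $\partial_\zeta\partial_{\bar\zeta}\|g+\zeta f\|_Y^2=\|f\|_Y^2$, formula \eqref{levi} gives
\begin{equation}\label{hess}
 L_g(f)\le\eta\ell\|f\|_Y^2=(1+n/k)\rho\|f\|_Y^2 .
\end{equation}

Next, let the norm be arbitrary, and let $g$ maximize $\Phi$ on the closed unit ball. Fix $\|f\|_Y\le1$. For $|\zeta|=1/\ell$, we apply \eqref{growth} with $a=1+1/\ell$ and $x=(g+\zeta f)/a$. Since $\ell\ge2$, this yields
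\[
 \Phi(g+\zeta f)\le\Phi(g)+5/2 .
\]
The expansion of the determinant in exterior powers reads
\[
 e^{\Phi(g+\zeta f)}=\|F(\zeta)\|^2,\qquad F(\zeta)=\bigoplus_{j\ge0}\eta^{-j/2}\,{\textstyle\bigwedge^j}(\Gamma_g+\zeta\Gamma_f),
\]
where each summand carries the Hilbert--Schmidt norm. The function $F$ is entire, because $\|\bigwedge^j\Gamma\|_{\HS}^2\le\|\Gamma\|_{\HS}^{2j}/j!$. Parseval's identity on the circle $|\zeta|=1/\ell$ gives
\[
 \|F(0)\|^2+\ell^{-2}\|F'(0)\|^2\le e^{5/2}\|F(0)\|^2 .
\]
Therefore, by \eqref{levi},
\[
 \frac{L_g(f)}\eta=\frac{\|F'(0)\|^2}{\|F(0)\|^2}-\frac{|(F'(0),F(0))|^2}{\|F(0)\|^4}\le(e^{5/2}-1)\ell^2\le12\ell^2 .
\]
Hence $4L_g(f)\le48(n+k)^2\rho/k$, as required.
\end{proof}

By \eqref{identity}, the same steps solve the stationary equation with $\|u-\hat u_r\|^2\le4C\tau\rho_n(Y)\|f\|_Y^2$. They also give a POD basis of dimension at most $n$, which can be computed from the measurement $m$. Recall that the $v_j(m)$ are the scaled increments of \eqref{scheme} with $m$ in place of $f$.

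\begin{corollary}\label{data}
Let $Y$ be Hilbertian, let $n\ge1$, and let $\|f\|_Y\le1$.
\begin{enumerate}
\item[(i)] Suppose that $m=u$ and $\rho_n(Y)<\infty$. Use the $r\le4n-2$ shifts of Theorem~\ref{main} with $k=n$. Each $v_j(f)$ is a linear combination of $m,v_1(m),\dots,v_r(m)$, with coefficients depending only on the shifts. The $n$-mode POD space $V_{pod}$ of the vectors $v_1(f),\dots,v_r(f)$ satisfies
\[
 \int_0^\infty\dist(\hat u_t(t),V_{pod})^2\,dt\le9\rho_n(Y).
\]
\item[(ii)] Let $m\in X$ be arbitrary. Give $\R Y$ the norm $\|\R x\|_{\R Y}=\|x\|_Y$, suppose that $\rho_n(\R Y)<\infty$, and use the corresponding $r\le4n-2$ shifts for $\R Y$. Then the transient part of the true state satisfies
\[
 \int_0^\infty\Big\|u-\hat u(t)-\sum_{j=1}^r\overline{e_j(t)}\,v_j(m)\Big\|^2dt\le8\rho_n(\R Y)+\tau\|m-u\|^2 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\varphi_j$ be the Laplace transform of $e_j$, so that $v_j(x)=\varphi_j(\A)x$. The $\varphi_j$ form a basis of the strictly proper rational functions with denominator $\prod_i(s+z_i)$. Hence $s\varphi_j(s)$ is a combination of $1,\varphi_1,\dots,\varphi_r$. Since $f=\A m$, the first assertion follows.

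Let $Q$ be the orthogonal projection onto $V_{pod}^\perp$. The singular values of $\Gamma_f\Pi_\beta$ do not exceed those of $\Gamma_f$. Therefore
\[
 \|Q\Gamma_f\|_{\HS}^2=\|Q\Gamma_f\Pi_\beta\|_{\HS}^2+\|Q\Gamma_f(I-\Pi_\beta)\|_{\HS}^2\le\rho_n(f)+8\rho_n(Y).
\]
In (ii), the integral equals $\|\Gamma_u-\Gamma_m\Pi_\beta\|_{\HS}^2=\E(\beta,u)+\|\Gamma_{u-m}\Pi_\beta\|_{\HS}^2$, and the bound follows.
\end{proof}

The POD rank is often selected by the fraction of energy that is discarded. For this criterion, Theorem~\ref{main} is a converse to the ADI bound.

\begin{corollary}\label{relative}
Let $\theta_n=\sup_{f\ne0}\rho_n(f)/\rho_0(f)$. Let $\|\cdot\|_*$ denote the norm $\rho_0(\cdot)^{1/2}$ on $X$ and the induced operator norm. For $n,j\ge1$,
\[
 \theta_{4n}\le\inf_{b\in\B_{4n}}\|b(\A)\|_*^2\le8\theta_n,\qquad\theta_{4nj}\le(8\theta_n)^j .
\]
\end{corollary}

\begin{proof}
The norm $\|\cdot\|_*$ is Hilbertian, and $\rho_r(f)\le\E(b,f)=\|b(\A)f\|_*^2$ for $b\in\B_r$. Theorem~\ref{main} gives $\beta\in\B_{4n}$ with $\|\beta(\A)\|_*^2\le8\theta_n$. For the last estimate, take $b=\beta^j$.
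\end{proof}

For instance, if $n$ modes capture $99\%$ of the energy of each trajectory, then $4nj$ modes leave at most the fraction $0.08^j$.

\subsection{Shifts from a Single Random Trajectory}

The training source in Theorem~\ref{main} solves a maximization problem. Under a Gaussian prior, a random sample can take its place.

\begin{theorem}\label{gauss}
Let Assumption~\ref{ass} hold. Let $f,g$ be independent copies of a centered, circularly symmetric Gaussian vector in $X$, and let $\eta>0$. Let $r(g)$ be the number of eigenvalues $\lambda_j(g)>\eta$. Choose measurably $b_g\in\B_{r(g)}$ with $\|\Gamma_gM_{b_g}\|^2\le\eta$, as Lemma~\ref{aak} permits. Then
\begin{equation}\label{oracle}
 \mathbb E\big[\E(b_g^2,f)+\eta\deg(b_g^2)\big]\le6\,\mathbb E\min_{n\ge0}\big[\rho_n(f)+\eta n\big].
\end{equation}
\end{theorem}

Both sides charge $\eta$ for each step or mode. On the right, the rank and the basis are chosen after $f$ is seen. On the left, the shifts depend on $g$ alone.

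\begin{proof}
Write $g=\sum_j\gamma_jy_j$ with $\sum_j\|y_j\|^2<\infty$ and independent standard complex normal variables $\gamma_j$. Put
\[
 F_j=\tr\big[(\eta+K_g)^{-1}\Gamma_g^*\Gamma_{y_j}\big].
\]
By \eqref{grad} and \eqref{levi}, $\partial_{\bar\gamma_j}F_j=L_g(y_j)/\eta$. Also $|F_j|\le\tau\|g\|\|y_j\|/\eta$, and the first derivatives of $F_j$ in $\gamma_j,\bar\gamma_j$ are bounded. Gaussian integration by parts gives $\mathbb E[\gamma_jF_j]=\mathbb EL_g(y_j)/\eta$.

The series for $g$ converges in mean square. Hence $\sum_j\gamma_jF_j$ converges in mean to $\tr[(\eta+K_g)^{-1}K_g]=\N(g)$. Since $L_g$ is a bounded Hermitian form and $f$ is independent of $g$, we obtain the identity
\begin{equation}\label{stein}
 \mathbb EL_g(f)=\sum_j\mathbb EL_g(y_j)=\eta\,\mathbb E\N(g).
\end{equation}
By \eqref{double} and \eqref{stein}, the left side of \eqref{oracle} is at most
\[
 \mathbb E\sum_j\Big(\frac{4\eta\lambda_j(g)}{\eta+\lambda_j(g)}+2\eta\,\mathbf 1_{\{\lambda_j(g)>\eta\}}\Big)\le6\,\mathbb E\sum_j\min\{\lambda_j(g),\eta\}.
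\]
The last sum equals $\min_n[\rho_n(g)+\eta n]$, and $g$ has the same law as $f$.
\end{proof}

The estimate $\mathbb E\,\E(b_g^2,f)\le4\eta\,\mathbb E\N(g)$ did not use the degree of $b_g$. It therefore holds for any adaptive shift strategy that reaches the tolerance $\|\Gamma_gM_{b_g}\|^2\le\eta$ on the sample.

\begin{remark}
Real problems are treated by complexification. For a real operator and real $f_1,f_2$, one has $\rho_{n_1+n_2}(f_1+if_2)\le\rho_{n_1}(f_1)+\rho_{n_2}(f_2)$. A real Hilbertian class thus needs at most $8n-2$ steps for the factor $8$. For a real Gaussian prior, \eqref{oracle} holds with constant $12$ if $g=(g_1+ig_2)/\sqrt2$ is formed from two independent samples.
\end{remark}

\subsection{Characterization of the POD Convergence Rate}

We now take $Y=X$. Let $N_{pod}(\eps)$ be the least $n\ge0$ with $\rho_n(X)\le\eps$, or $\infty$ if there is none. With $|\cdot|$ denoting Lebesgue measure, define
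\[
 \kappa(\omega)=\|(\A+i\omega)^{-1}\|,\qquad \nu(\eps)=\eps\,\big|\{\omega\in\mathbb R:\kappa(\omega)>\eps\}\big| .
\]
The function $\kappa$ is bounded, and $1/\kappa(\omega)=\inf_{\|v\|=1}\|(\A+i\omega)v\|$ is $1$-Lipschitz.

\begin{theorem}\label{resolvent}
Under Assumption~\ref{ass}, for every $\eps>0$,
\begin{equation}\label{twosided}
 \frac{\nu(144\eps)}{144\pi}\le N_{pod}(\eps)\le8\sum_{j\ge1}j\,\nu(2^{j-4}\eps).
\end{equation}
Consequently:
\begin{enumerate}
\item[(i)] $\rho_n(X)\to0$ if and only if $\kappa(\omega)\to0$ as $|\omega|\to\infty$.
\item[(ii)] For $\alpha>0$, $\rho_n(X)=O(n^{-\alpha})$ if and only if $|\{\kappa>\eps\}|=O(\eps^{-1-1/\alpha})$ as $\eps\to0$.
\item[(iii)] For $p>0$ there are $c_p,C_p>0$, depending only on $p$, such that
\[
 c_p\int_{\mathbb R}\kappa^{p+1}d\omega\le\sum_{n\ge0}\rho_n(X)^p\le C_p\int_{\mathbb R}\kappa^{p+1}d\omega .
\]
\end{enumerate}
\end{theorem}

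\begin{proof}
For the lower bound, assume $n=N_{pod}(\eps)<\infty$ and put $s=1/(144\eps)$. Let $\Gamma'_f$ be the snapshot operator of $\A+s$. Its kernel is $e^{-st}S(t)f$. Hence $\|\Gamma'_f\|\le\|f\|/\sqrt{2s}$, and its POD errors do not exceed those of $\Gamma_f$. Theorem~\ref{main}, applied to $\A+s$, gives an orthogonal projection $\Pi$ of rank at most $4n$ with
\[
 \|\Gamma'_f(I-\Pi)\|\le\sqrt{8\eps}\,\|f\|\qquad\text{for all }f\in X .
\]
For $n=0$ we take $\Pi=0$.

Let $h_\omega(t)=\sqrt{2s}\,e^{-(s+i\omega)t}$, which has norm one. If $\kappa(\omega)>1/s$, choose a unit vector $v$ with $\|(\A+i\omega)v\|\le s$, and put $f=(\A+2s+i\omega)v$. Then $\|f\|\le3s$ and $\Gamma'_fh_\omega=\sqrt{2s}\,v$. Therefore
\[
 \sqrt{2s}\le3s\Big(\frac{\|\Pi h_\omega\|}{\sqrt{2s}}+\sqrt{8\eps}\Big),
 \qquad\text{that is,}\qquad \|\Pi h_\omega\|\ge\frac13 .
\]
By Plancherel's theorem, $\int_{\mathbb R}|(h_\omega,e)|^2d\omega\le4\pi s$ for each unit vector $e\in L^2(0,\infty)$. Summing over an orthonormal basis of $\operatorname{Ran}\Pi$ gives $\frac19|\{\kappa>1/s\}|\le16\pi sn$. This is the lower bound in \eqref{twosided}.

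For the upper bound, assume that the sum in \eqref{twosided} is finite. Let $\|f\|\le1$, and let $F(\omega)=(\A+i\omega)^{-1}f$ be the Fourier transform of $\hat u_t$. If $\kappa(\omega)\le1/a$, the resolvent identity gives $\|F(\omega)\|\le2\|(\A+a+i\omega)^{-1}f\|$. Thus
\begin{equation}\label{level}
 \frac1{2\pi}\int_{\{\kappa\le1/a\}}\|F\|^2d\omega\le4\int_0^\infty e^{-2at}\|S(t)f\|^2dt\le\frac2a .
\end{equation}
Set $a_j=2^{2-j}/\eps$. Partition $\mathbb R$ into $D_0=\{1/\kappa\ge a_0\}$ and $D_j=\{a_j\le1/\kappa<2a_j\}$ for $j\ge1$. For $j\ge1$, let $Z_j$ be a maximal $a_j/2$-separated subset of $D_j$. The open intervals of radius $a_j/4$ about its points are disjoint and lie in $\{1/\kappa<4a_j\}$. Hence $\#Z_j\le8\nu(2^{j-4}\eps)$.

Let $V$ be spanned by the vectors $(\A+i\omega_0)^{-l}f$ with $\omega_0\in Z_j$, $1\le l\le j$ and $j\ge1$. Its dimension is at most the right side of \eqref{twosided}. For $\omega\in D_j$, choose $\omega_0\in Z_j$ with $|\omega-\omega_0|\le a_j/2$, and iterate the identity
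\[
 F(\omega)=(\A+i\omega_0)^{-1}f+i(\omega_0-\omega)(\A+i\omega_0)^{-1}F(\omega)
\]
$j$ times. This gives $\dist(F(\omega),V)\le2^{-j}\|F(\omega)\|$, which holds trivially for $j=0$ as well. Plancherel's theorem and \eqref{level} now yield
\[
 \int_0^\infty\dist(\hat u_t,V)^2dt\le\sum_{j\ge0}4^{-j}\frac2{a_j}=\eps .
\]

Since $\nu$ vanishes for large arguments, \eqref{twosided} shows that $\rho_n(X)\to0$ exactly when all the sets $\{\kappa>\eps\}$ have finite measure. By the Lipschitz continuity of $1/\kappa$, this is (i). Part (ii) follows from \eqref{twosided}, because $\rho_n(X)=O(n^{-\alpha})$ is equivalent to $N_{pod}(\eps)=O(\eps^{-1/\alpha})$. For (iii), integrate \eqref{twosided} against $p\eps^{p-1}d\eps$, and use $\sum_jj2^{-jp}<\infty$ together with
\[
 \sum_{n\ge0}\rho_n(X)^p=p\int_0^\infty\eps^{p-1}N_{pod}(\eps)\,d\eps,\qquad
 \int_0^\infty\eps^{p-1}\nu(\eps)\,d\eps=\frac1{p+1}\int_{\mathbb R}\kappa^{p+1}d\omega .\qedhere
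\]
\end{proof}

\begin{remark}
Parts (i) and (ii) also hold for the worst-case POD error $\rho_n^T$ on any finite interval $(0,T)$. Clearly $\rho_n^T\le\rho_n(X)$. Conversely, spending $n_j=\lfloor n/(j+1)^2\rfloor$ modes on the interval $(jT,(j+1)T)$ gives
\[
 \rho_{2n}(X)\le M^2\sum_{j\ge0}e^{-2\gamma jT}\rho^T_{n_j}.
\]
By \eqref{states}, adding the states on $(0,T)$ to the snapshots changes $\rho_n^T$ by a factor of at most $1+T^2$. The criteria thus cover the continuous-time form of the snapshot set of \cite{WXZZ}.
\end{remark}

\section{Application of the Source-Independent Scheme}\label{appl}

\subsection{Elliptic Source Problems}

Let $X=L^2(\Omega)$, and let $\A u=-\nabla\cdot(a\nabla u)+\mathbf v\cdot\nabla u+cu$ with homogeneous Dirichlet conditions. Suppose that the associated form is bounded and coercive on $H_0^1(\Omega)$. Then Assumption~\ref{ass} holds for $\A$ and for each of its Galerkin discretizations. Theorem~\ref{main} gives the factor $8$ for $L^2$-based Sobolev classes, also with prescribed support. It gives the factor $192n$ for $L^\infty\cap L^2$ and $BV\cap L^2$. These factors do not depend on the mesh, the coefficients or the P\'eclet number.

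Theorem~\ref{resolvent} shows that ellipticity and the eigenvalues do not determine the POD rate. Consider $\A=-\partial_x^2+ix^2$ on $L^2(\mathbb R)$, which models advection and cross-stream diffusion of one Fourier mode in a parabolic shear flow. This operator is maximal accretive, has compact resolvent, and has eigenvalues $e^{i\pi/4}(2j+1)$, $j\ge0$. It is known that $\|(\A-i\omega)^{-1}\|\asymp\omega^{-1/3}$ as $\omega\to+\infty$; see \cite{AS}. The numerical range gives $\|(\A+i\omega)^{-1}\|\le1/\omega$ for $\omega>0$. Assumption~\ref{ass} therefore holds by the Gearhart--Pr\"uss theorem, and $\nu(\eps)\asymp\eps^{-2}$ as $\eps\to0$. By \eqref{twosided},
\[
 \rho_n(X)\asymp n^{-1/2}.
\]
A normal operator with the same eigenvalues has bounded $\nu$, and hence $\rho_n(X)=O(e^{-c\sqrt n})$ for some $c>0$.

\subsection{Integral Equations of the First Kind}

Let $\mathcal K$ be a bounded injective integral operator on $L^2(\Omega)$ with $\Re(\mathcal Kf,f)\ge0$. Then $\A=\mathcal K^{-1}$ is maximal accretive. By the Gearhart--Pr\"uss theorem, Assumption~\ref{ass} holds if $I+i\omega\mathcal K$ is invertible for all real $\omega$ and
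\[
 \kappa(\omega)=\|\mathcal K(I+i\omega\mathcal K)^{-1}\|
\]
is bounded. Each step of \eqref{scheme}, driven by $m$, is an equation of the second kind:
\[
 (I+z_j\mathcal K)(\widetilde u_j-\widetilde u_{j-1})=\frac{2\Re z_j}{\bar z_j}\,(\mathcal Km-\widetilde u_{j-1}).
\]

For positive self-adjoint $\mathcal K$ we have $\nu\le2$. Then \eqref{twosided} gives $N_{pod}(\eps)=O(\log^2(1/\eps))$, in agreement with known decay estimates such as \cite{GK}. For the Volterra operator $(\mathcal Kf)(y)=\int_0^yf(x)\,dx$ on $L^2(0,1)$, multiplication by $e^{i\omega x}$ makes $\A+i\omega$ unitarily equivalent to $\A$. Thus $\kappa$ is constant, and $\rho_n(X)$ does not tend to zero although $\mathcal K$ is compact.

\section{Sharpness Examples}\label{sharp}

The following examples apply to any source-independent family of temporal functions in \eqref{err}. Define
\[
 \sigma_r(Y)=\inf_\Pi\sup_{\|f\|_Y\le1}\|\Gamma_f(I-\Pi)\|_{\HS}^2,
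\]
where $\Pi$ ranges over the orthogonal projections of rank at most $r$ in $L^2(0,\infty)$. By \eqref{identity}, this bounds the worst-case error of $r$ fixed steps from below.

\begin{example}[The doubling of the steps]
Let $n\ge2$, $p=\lceil\sqrt{2n}\,\rceil$ and $r=2n-2p+1$. We construct a matrix satisfying Assumption~\ref{ass} for which no estimate $\sigma_r(Y)\le C\rho_n(Y)$ holds over all Hilbertian $Y$. The mechanism is the classical advantage of free poles over fixed poles in Pad\'e approximation.

Put $D=2n-p$. On $X=\mathbb C^{D+1}$, with coordinates $0,\dots,D$, let $(By)_i=y_{i+1}$, where coordinates beyond $D$ are zero. The matrix $\A=(I+B)(I-B)^{-1}$ is accretive, its spectrum is $\{1\}$, and $c_1(\A)=B$. When all shifts equal $1$, the functions $e_j$ form the Laguerre basis of $L^2(0,\infty)$, and
\[
 \Gamma_fe_{j+1}=B^jy,\qquad y=\sqrt2(\A+1)^{-1}f .
\]
Choose a $p$-dimensional subspace $W\subset\mathbb C^{D+1}$ with two properties.
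\begin{enumerate}
\item[(a)] For every nonzero $w\in W$, the matrix $(w_{i+j})_{0\le i\le n-p,\ 0\le j<n}$ has full row rank.
\item[(b)] No nonzero $h\in\mathbb C^{r+1}$ satisfies $\sum_{j=0}^rw_{i+j}h_j=0$ for all $0\le i<p$ and all $w\in W$.
\end{enumerate}
Both hold for generic $W$. For (a), a left null vector ranges over a projective space of dimension $n-p$ and imposes $n$ independent linear conditions on $w$. The exceptional vectors thus form an algebraic cone of codimension at least $p$, which a generic $W$ meets only at $0$.

Condition (b) is Zariski open, so one instance suffices. Take disjoint sets $\Sigma_1,\dots,\Sigma_p\subset\mathbb C\setminus\{0\}$ of $p$ points each. Let $W$ contain the $p$ vectors with coordinates $w_i=\sum_{\zeta\in\Sigma_l}\zeta^i$. By Vandermonde's determinant, the equations in (b) force the polynomial $\sum_jh_j\zeta^j$ to vanish at $p^2>r$ points. Hence $h=0$.

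For $0<\eps<1$, let $f_w$ be the source corresponding to $y=(\eps^iw_i)_i$. Set $Y=\{f_w:w\in W\}$ and $\|f_w\|_Y=\|w\|$. By (a) and compactness, for each unit $w\in W$ there are uniformly bounded numbers $a_j$ with
\[
 w_{i+n}=\sum_{j<n}a_jw_{i+j}\qquad(0\le i\le D-n).
\]
For $q(z)=z^n-\sum_{j<n}a_j\eps^{n-j}z^j$, we have
\[
 (q(B)y)_i=\eps^{i+n}\Big(w_{i+n}-\sum_{j<n}a_jw_{i+j}\Big),
\]
so $\|q(B)y\|=O(\eps^{D+1})$. Division by $q$ shows that each $B^ly$, $l\le D$, lies within $O(\eps^{D+1})$ of $\operatorname{span}\{y,\dots,B^{n-1}y\}$. Since $B^{D+1}=0$, we obtain $\rho_n(Y)=O(\eps^{2D+2})$.

On the other hand, every $\Pi$ of rank at most $r$ annihilates a unit vector $h=\sum_{j=0}^rh_je_{j+1}$. Here $(\Gamma_{f_w}h)_i=\eps^i\sum_jw_{i+j}\eps^jh_j$, and the vector $(\eps^jh_j)_j$ has norm at least $\eps^r$. By (b), some unit $w\in W$ satisfies $\|\Gamma_{f_w}h\|\ge c\eps^{p-1+r}=c\eps^D$, with $c>0$ independent of $\eps$ and $\Pi$. Thus $\sigma_r(Y)\ge c^2\eps^{2D}$. Letting $\eps\to0$ proves the claim.
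\end{example}

\begin{example}[The factor $n$ for general norms]
Let $n,r\ge1$ and $X=\mathbb C^{2r}$. Let $\A=\operatorname{diag}(\frac12+i\omega_l)$, and let $Y$ be $\mathbb C^{2r}$ with the $\ell^1$ norm. Suppose that $\|f\|_Y\le1$ and that the $n$ largest moduli $|f_l|$ have sum $a$. Keeping these coordinates gives $\rho_n(f)\le a(1-a)/n\le1/(4n)$.

If the real numbers $\omega_l$ are sufficiently separated, the Gram matrix of the unit vectors $k_l=e^{-t/2+i\omega_lt}$ has norm at most $3/2$. Then $\sum_l\|\Pi k_l\|^2\le3r/2$, so $\|\Pi k_l\|^2\le3/4$ for some $l$. The $l$th coordinate vector has error $1-\|\Pi k_l\|^2$. Hence $\sigma_r(Y)\ge\frac14\ge n\rho_n(Y)$, however large $r$ is.
\end{example}

\begin{example}[The contraction hypothesis]
On $X=\mathbb C^{r+2}$, let $S(t)$ be the flow of the exponentially stable system
\[
 x_0'=-x_0+H\sum_{l=1}^{r+1}x_l,\qquad x_l'=-(l+1)x_l\quad(1\le l\le r+1).
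\]
Keeping the coordinate $x_0$ gives $\rho_1(X)\le1/4$ for every $H$. When the source is the $l$th coordinate vector, $x_0(t)=H(e^{-t}-e^{-(l+1)t})/l$. These $r+1$ functions are linearly independent for $H\ne0$. Thus $\sigma_r(X)\ge cH^2$ with $c>0$ depending only on $r$, and Theorem~\ref{main} fails for general stable operators.
\end{example}

\section{Conclusion and Extensions}\label{concl}

For exponentially stable contraction semigroups and Hilbert balls of sources, knowledge of the source improves the worst-case pseudo-time reduction only by constant factors in the rank and in the error. A number of snapshots proportional to the POD rank suffices, and under a Gaussian prior one trajectory supplies the shifts. On the unit ball, the algebraic POD rates are determined by the resolvent norm on the imaginary axis.

The estimate \eqref{hess} did not use the semigroup. Let $f\mapsto\Gamma_f$ be any linear map from a finite-dimensional complex Hilbert space into Hilbert--Schmidt operators, with $\rho_n(f)\le\rho\|f\|^2$ and $\rho>0$. Take $k=n$ and $g$ as in \eqref{hess}. Let $P$ and $\Pi$ be the spectral projections of $G_g$ and $K_g$ for the eigenvalues above $\eta$. Their ranks are less than $2n$, and
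\[
 \|(I-P)\Gamma_f(I-\Pi)\|_{\HS}^2\le4L_g(f)\le8\rho\|f\|^2 .
\]
For a parametric stationary problem, this says that every solution map is close to the sum of a part with fixed spatial modes and a part with fixed parameter modes.

We have not estimated the cost of finding the worst-case shifts, and we have not treated the recovery of $f$ itself from noisy data. It also remains open whether the doubling of the steps is needed when $Y=X$.

\begin{thebibliography}{99}
\bibitem{AAK} V.~M. Adamyan, D.~Z. Arov and M.~G. Krein. Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur--Takagi problem. \emph{Math. USSR-Sb.}, 15:31--73, 1971.
\bibitem{AS} A. Arnal and P. Siegl. Resolvent estimates for one-dimensional Schr\"odinger operators with complex potentials. \emph{J. Funct. Anal.}, 284:109856, 2023.
\bibitem{BES} J. Baker, M. Embree and J. Sabino. Fast singular value decay for Lyapunov solutions with nonnormal coefficients. \emph{SIAM J. Matrix Anal. Appl.}, 36:656--668, 2015.
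\bibitem{BT} B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.}, 38:1227--1248, 2017.
\bibitem{CKS} R. Clou\^atre, B. Klippenstein and R.~M. Slevinsky. Lifting Sylvester equations: singular value decay for non-normal coefficients. arXiv:2308.11533, 2023.
\bibitem{FJKM} V. Faber, W. Joubert, E. Knill and T. Manteuffel. Minimal residual method stronger than polynomial preconditioning. \emph{SIAM J. Matrix Anal. Appl.}, 17:707--729, 1996.
\bibitem{Flanders} H. Flanders. On spaces of linear transformations with bounded rank. \emph{J. London Math. Soc.}, 37:10--16, 1962.
\bibitem{FR} M. Fortin and C. Reutenauer. Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank. \emph{S\'em. Lothar. Combin.}, 52:B52f, 2004.
\bibitem{GT} S.~A. Goreinov and E.~E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. \emph{Contemp. Math.}, 280:47--51, 2001.
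\bibitem{GG} A. Greenbaum and L. Gurvits. Max-min properties of matrix factor norms. \emph{SIAM J. Sci. Comput.}, 15:348--358, 1994.
\bibitem{GU} C. Greif and K. Urban. Decay of the Kolmogorov $N$-width for wave problems. \emph{Appl. Math. Lett.}, 96:216--222, 2019.
\bibitem{GK} L. Grubi\v si\'c and D. Kressner. On the eigenvalue decay of solutions to operator Lyapunov equations. \emph{Systems Control Lett.}, 73:42--47, 2014.
\bibitem{HPU} J.~S. Hesthaven, B. Peherstorfer and B. Unger. Nonlinear model reduction for transport-dominated problems. arXiv:2602.01397, 2026.
\bibitem{Joubert} W. Joubert. A robust GMRES-based adaptive polynomial preconditioning algorithm for nonsymmetric linear systems. \emph{SIAM J. Sci. Comput.}, 15:427--439, 1994.
\bibitem{Kaplansky} I. Kaplansky. \emph{Infinite Abelian Groups}. University of Michigan Press, 1954.
\bibitem{KV} K. Kunisch and S. Volkwein. Galerkin proper orthogonal decomposition methods for parabolic problems. \emph{Numer. Math.}, 90:117--148, 2001.
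\bibitem{Muller} V. M\"uller. On quasialgebraic operators in Banach spaces. \emph{J. Operator Theory}, 17:291--300, 1987.
\bibitem{ORW} M.~R. Opmeer, T. Reis and W. Wollner. Finite-rank ADI iteration for operator Lyapunov equations. \emph{SIAM J. Control Optim.}, 51:4084--4117, 2013.
\bibitem{Penzl} T. Penzl. Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric case. \emph{Systems Control Lett.}, 40:139--144, 2000.
\bibitem{Sirovich} L. Sirovich. Turbulence and the dynamics of coherent structures. I. \emph{Quart. Appl. Math.}, 45:561--571, 1987.
\bibitem{Toh} K.-C. Toh. GMRES vs.\ ideal GMRES. \emph{SIAM J. Matrix Anal. Appl.}, 18:30--36, 1997.
\bibitem{TV} S. Treil and A. Volberg. A fixed point approach to Nehari's problem and its applications. \emph{Oper. Theory Adv. Appl.}, 71:165--186, 1994.
\bibitem{WXZZ} Z. Wei, T. Xiong, W. Zhang and Z. Zhang. A pseudo-time data-driven framework for model reduction of linear operator equations. arXiv:2607.28972, 2026.
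\bibitem{WP} T. Wolf and H.~K.~F. Panzer. The ADI iteration for Lyapunov equations implicitly performs $H_2$ pseudo-optimal model order reduction. arXiv:1309.3985, 2013.
\bibitem{ZZ} W. Zhang and Z. Zhang. A novel model reduction method to solve inverse problems of parabolic type. arXiv:2406.02119, 2024.
\end{thebibliography}

\end{document}
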